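# On Random and Common Skeletons for Elliptic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that skeletons for the solutions of an elliptic equation can be selected without knowledge of the equation. Consider a space of functions on a bounded open set $U\subset\mathbb R^d$, $d\ge2$, that obeys a mean value inequality. The solutions of a scalar uniformly elliptic equation with bounded measurable coefficients form such a space. With probability $1-\delta$, the values at $O(L^{d-1}\log(L/\delta))$ uniformly random points of $U$ determine every function in the space on a fixed compact subset. The error is $\varepsilon=e^{-L}$ times the norm on $U$, and the Lebesgue constant is bounded. Any $M$ spaces with the same mean value constant have a common skeleton of $O(L^{d-1}\log 2M)$ points. When $M$ and $1/\delta$ are at most $1/\varepsilon$, both counts are of optimal order for Dirichlet Laplacians on variable domains. In contrast, a common basis can require order $ML^{d-1}$ functions, for $M$ up to a small power of $1/\varepsilon$.

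**Key words.** interpolative decomposition, low rank approximation, Green's function, random sampling

**AMS subject classifications.** 65F55, 65N80, 41A05

## 1. Introduction

The inverse of an elliptic operator is dense, but its blocks that couple separated regions have low numerical rank. Cheng, Gimbutas, Martinsson, and Rokhlin [4] showed that a matrix of rank $k$ can be written as

$$T\,B\,T', \tag{1.1}$$

where $B$ is a $k\times k$ submatrix, called the skeleton, and $T,T'$ are well-conditioned interpolation matrices. In their closing section they report that one choice of rows and columns often serves a whole collection of matrices. They suggest keeping a global skeleton and enlarging it whenever it fails.

This raises two questions: why can skeletons be shared, and how large does the global skeleton become? Linear algebra alone gives no useful answer, since $M$ matrices of rank $k$ may need $Mk$ rows. We answer both questions for elliptic problems.

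Write $L=\log(1/\varepsilon)$, where $\varepsilon$ is the accuracy. Earlier work falls into three groups.

The first group treats one operator at a time. For divergence form equations with bounded measurable coefficients, Bebendorf and Hackbusch [3] bounded the rank by $O(L^{d+1})$. Hauck, Ma, and Peterseim [10] recently reached the optimal order $L^{d-1}$, using a determinant argument of Li and Wang [13]. General theorems convert approximating spaces into sampling points [6, 8, 14], but the points depend on the space.

The second group makes its selection in advance. The coefficient-independent sparsity patterns of Schäfer, Sullivan, and Owhadi [16] involve the $d$th power of the logarithm. Other a priori selections use special structure, such as spherical harmonics for the Laplace kernel [17] or Fourier structure on an interval [2].

The third group is algebraic. Uniformly random rows and columns are known to work under incoherence assumptions [5]. Indices can also be reused and corrected along a family of matrices as the computation proceeds [15].

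Our only assumption is a mean value inequality, (2.1) below. It allows rough coefficients, nondivergence form, difference equations, and, in divergence form, Dirichlet conditions on arbitrary sets. We prove the following.

- A set of
$$O\big(L^{d-1}\log(L/\delta)\big) \tag{1.2}$$
uniformly random points is a skeleton with probability $1-\delta$. The absolute row sums of the interpolation matrix are bounded independently of $\varepsilon$.
- Any $M$ problems with the same mean value constant share such a skeleton with
$$O\big(L^{d-1}\log 2M\big) \tag{1.3}$$
points. The problems need not be close to one another or depend on few parameters.
- When $M$ and $1/\delta$ are at most $1/\varepsilon$, no rule that ignores the operator improves the order of (1.2), and no rule at all improves the order of (1.3). For $M\le\varepsilon^{-c}$, with $c>0$ depending on $d$, a common basis can require order $ML^{d-1}$ functions.

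Thus, at a fixed failure probability, ignoring the operator costs a factor of only $\log\log(1/\varepsilon)$ over the optimal worst-case rank. Sharing a skeleton costs $\log M$, whereas sharing a basis, such as one computed by the singular value decomposition, can cost $M$. To our knowledge, (1.2) for uniformly random points is new even for harmonic functions in three dimensions.

There are three restrictions. The skeleton is drawn from a region somewhat larger than the one where it interpolates, and we show that this is necessary. The constants are not uniform in the wave number, so the results concern nonoscillatory problems. Finally, the lower bounds vary the domain, not only the coefficients.

*Remark 1.* We use the word *skeleton* for the selected set of points. It corresponds to the row or column indices in (1.1).

Section 2 fixes notation and collects known facts. The principal theorem is proved in section 3, and section 4 turns it into a compression procedure. Section 5 treats collections of problems and proves the lower bounds. Section 6 lists open questions.

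## 2. Preliminaries

Throughout, $d\ge2$, the set $U\subset\mathbb R^d$ is bounded and open, and $X\subset U$ is compact. We write $B(x,r)$ for an open ball and $B_r=B(0,r)$. The root mean square of $u$ over $U$ is denoted by $\|u\|$. Singular values are denoted by $\sigma_i$, and the Frobenius norm by $\|\cdot\|_{\rm F}$. The positive constants $C$ and $c$ may change from line to line.

A linear space $H$ of square integrable Borel functions on $U$ has *mean value constant* $A$ if

$$|u(x)|^2\le A\,r^{-d}\int_{B(x,r)}|u|^2\qquad\text{for all }u\in H\text{ and all }B(x,r)\subset U. \tag{2.1}$$

This condition is invariant under translation and dilation. The following examples are classical.

1. Let $O$ be any bounded open set. Take the functions in $H_0^1(O)$, extended by zero, that solve a uniformly elliptic divergence form equation in $O\cap U$, with real bounded measurable coefficients. Then (2.1) holds by [9, Theorems 8.17 and 8.25]. The constant depends on $d$, the coefficient bounds, and the diameter of $U$, but not on $O$. The same holds for local weak solutions in $U$.
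2. Strong solutions in $U$ of a uniformly elliptic nondivergence form equation with real bounded measurable coefficients satisfy (2.1) [9, Theorem 9.20].
3. On a cubic grid, consider $\sum_{y\sim x}a_{xy}(u(x)-u(y))=0$ with $a_{xy}=a_{yx}\in[1,\kappa]$. Let $u$ vanish outside an arbitrary set $O$ of nodes and satisfy the equation at the nodes of $O$ whose cells meet $U$. Extend $u$ as a constant on each cell. Then (2.1) holds with $A=A(d,\kappa)$. For $r$ up to a fixed multiple of the mesh size this is immediate. For larger $r$ it is the discrete mean value inequality [7] for the subharmonic function $|u|$.

A finite set $S\subset U$ is an *$(\varepsilon,\Lambda)$-skeleton* for $H$ on $X$ if

$$\sup_X|u|\le\Lambda\max_S|u|+\varepsilon\|u\|\qquad\text{for all }u\in H. \tag{2.2}$$

Adding points preserves this property. The next lemma expresses it as an interpolation formula.

**Lemma 1.** *If (2.2) holds, then for every $x\in X$ there are weights $t_s(x)$ such that*

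$$\sum_{s\in S}|t_s(x)|\le\Lambda,\qquad\Big|u(x)-\sum_{s\in S}t_s(x)u(s)\Big|\le\varepsilon\|u\|\quad\text{for all }u\in H. \tag{2.3}$$

*Proof.* Give the pairs $(f,u)\in\ell^\infty(S)\times H$ the norm $\Lambda\|f\|_\infty+\varepsilon\|u\|$. The functional $(u|_S,u)\mapsto u(x)$ has norm at most one. Extend it to all pairs by the Hahn–Banach theorem. ∎

We also use two standard facts.

**Lemma 2** (see [14]). *Let $E$ be a space of bounded functions on a set $Y$, of dimension at most $\rho$. There are at most $\rho$ points $y_i\in Y$ such that $\sup_Y|f|\le2\sum_i|f(y_i)|$ for all $f\in E$.*

To obtain the points, make the modulus of the interpolation determinant at least half of its supremum and apply Cramer's rule.

**Lemma 3** (Horn; see [11, section 3.3]). *For any product of $m$ matrices,*

$$\sum_i\sigma_i(R_m\cdots R_1)^{2/m}\le\sum_i\prod_{j=1}^m\sigma_i(R_j)^{2/m}\le\frac1m\sum_{j=1}^m\|R_j\|_{\rm F}^2. \tag{2.4}$$

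Finally, we recall some properties of Poisson processes. A union of independent Poisson processes is Poisson, and the intensities add. A process of constant intensity on a ball can be realized as the first $N$ terms of a sequence of independent uniform points, where $N$ is an independent Poisson variable. If $N$ has mean $\mu\ge1$, the Paley–Zygmund and Chernoff inequalities give

$$\mathbb P(N\ge\mu/2)\ge\tfrac18,\qquad\mathbb P(N>2\mu)\le e^{-\mu/3}. \tag{2.5}$$

## 3. Analytical apparatus

The following theorem is our main result. It says that the number of points missing from a random skeleton decreases exponentially with the oversampling factor $J$.

**Theorem 1.** *There are constants $\Lambda=\Lambda(d,A)$ and $C=C(d,A,X,U)$ with the following property. Let $H$ satisfy (2.1), let $0<\varepsilon\le1/3$ and $L=\log(1/\varepsilon)$, and let $J\ge1$. Draw*

$$k\ge C\,J\,L^{d-1}$$

*independent uniform points of $U$. With probability at least $1-e^{-J}$, they can be completed to an $(\varepsilon,\Lambda)$-skeleton for $H$ on $X$ by adding at most $e^{-J}L^{d-1}$ points of $U$.*

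For $J=1+\log(L^{d-1}/\delta)$ the number of added points is less than one, which gives the following.

**Corollary 1.** *Let $H$ and $\varepsilon$ be as in Theorem 1, and let $0<\delta\le1/2$. If $k\ge CL^{d-1}\log(L/\delta)$, then $k$ independent uniform points of $U$ form an $(\varepsilon,\Lambda)$-skeleton with probability at least $1-\delta$.*

The proof needs three lemmas. The first describes how a fractional power of the eigenvalues responds to a contraction and to a measurement. For a positive semidefinite operator $\Gamma$ on a finite-dimensional Hilbert space, and a fixed $0<\alpha\le1$, put

$$\phi(\Gamma)=\operatorname{tr}\Gamma^\alpha.$$

**Lemma 4.** *Let $R$ be a linear map into another Hilbert space. Let $v$ be a vector of norm at most one, and put*

$$\Gamma_v=\Gamma-\frac{\Gamma vv^*\Gamma}{1+v^*\Gamma v}.$$

*Then*

$$\phi(R\Gamma R^*)\le(1-\alpha)\phi(\Gamma)+\alpha\operatorname{tr}(R\Gamma^\alpha R^*), \tag{3.1}$$

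$$\phi(\Gamma_v)\le\phi(\Gamma)-\tfrac12v^*\Gamma^\alpha v+1. \tag{3.2}$$

*Moreover, if $uu^*\le p\,\Gamma$ for some $p\ge0$, then*

$$uu^*\le(p+|v^*u|^2)\,\Gamma_v. \tag{3.3}$$

*Proof.* Let $e_i$ be orthonormal eigenvectors of $\Gamma$, with eigenvalues $\mu_i$. The operator $R\Gamma R^*$ has the same nonzero eigenvalues as $\Gamma^{1/2}R^*R\Gamma^{1/2}$, whose diagonal entries are $\mu_i|Re_i|^2$. By the concavity of $t^\alpha$,

$$\phi(R\Gamma R^*)\le\sum_i\mu_i^\alpha|Re_i|^{2\alpha}\le\sum_i\mu_i^\alpha\big(1-\alpha+\alpha|Re_i|^2\big).$$

This is (3.1).

For (3.2), we may assume by continuity that $\Gamma$ is invertible, so that $\Gamma_v^{-1}=\Gamma^{-1}+vv^*$. Add one coordinate to the space, and put

$$P=\Gamma^{-1}\oplus1,\qquad w=(v,1)/\sqrt{1+|v|^2}.$$

Let $P_0$ be the compression of $P$ to $w^\perp$. The map $f\mapsto(f,-v^*f)$ is a bijection onto $w^\perp$. It does not decrease norms, and it carries the quadratic form of $\Gamma_v^{-1}$ to that of $P_0$. The minimax principle therefore gives $\phi(\Gamma_v)\le\operatorname{tr}P_0^{-\alpha}$.

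Let $f_i$ be orthonormal eigenvectors of $P_0$. By the convexity of $t^{-\alpha}$,

$$\operatorname{tr}P_0^{-\alpha}=\sum_i(f_i^*Pf_i)^{-\alpha}\le\sum_if_i^*P^{-\alpha}f_i=\operatorname{tr}P^{-\alpha}-w^*P^{-\alpha}w.$$

Since $\operatorname{tr}P^{-\alpha}=\phi(\Gamma)+1$ and $w^*P^{-\alpha}w\ge\frac12v^*\Gamma^\alpha v$, we obtain (3.2).

Finally, for any vector $f$ and scalar $\tau$, the Cauchy–Schwarz inequality gives

$$|u^*f|^2\le\big(|u^*(f-\tau v)|+|\tau|\,|u^*v|\big)^2\le\big(p+|v^*u|^2\big)\big((f-\tau v)^*\Gamma(f-\tau v)+|\tau|^2\big).$$

The minimum of the last factor over $\tau$ is $f^*\Gamma_vf$. This proves (3.3). ∎

Until the last step of the proof of Theorem 1, we assume that $H$ is finite-dimensional and satisfies (2.1) on $B_4$. Constants depend only on $d$ and $A$ unless indicated otherwise. In particular, they do not depend on the dimension of $H$. We may assume $A\ge4^d$.

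Let $H_r$ be the space of restrictions of $H$ to $B_r$, with the $L^2(B_r)$ norm $\|\cdot\|_r$. For $x\in B_r$, let $g_x\in H_r$ represent evaluation at $x$. By (2.1),

$$\|g_x\|_r^2\le b(x):=A\,(r-|x|)^{-d},\qquad\text{and}\qquad b(x)\ge1. \tag{3.4}$$

Suppose that $0<h\le1$ and $r-h\ge2$. Let $R:H_r\to H_{r-h}$ be the restriction map, which is a contraction, and put $\beta=\int_{B_{r-h}}b$. Then

$$R^*R=\int_{B_{r-h}}g_xg_x^*\,dx,\qquad\|R\|_{\rm F}^2\le\beta,\qquad h^{1-d}\le\beta\le Ch^{1-d}. \tag{3.5}$$

The lower bound on $\beta$ comes from the shell $r-2h<|x|<r-h$. This use of the mean value inequality to bound a trace is due to Li [12].

The next lemma is the central step.

**Lemma 5.** *Put $\eta=1/80$. Let $r\ge2$ and $\gamma>0$ satisfy $r+2\gamma\le4$. Let $m$ be a positive integer, let $1/m\le\alpha\le1$, and put*

$$\lambda=2A\alpha(m/\gamma)^d.$$

*There are a Poisson process $\Pi$ of intensity $\lambda$ on $B_4$ and a random positive semidefinite operator $\Gamma$ on $H_r$ such that $\mathbb E\,\phi(\Gamma)\le C\lambda$ and*

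$$uu^*\le\Big(e^{-\eta m}\|u\|_{r+2\gamma}^2+\sum_{x\in\Pi}|u(x)|^2\Big)\Gamma\quad\text{on }H_r,\quad\text{for all }u\in H. \tag{3.6}$$

*Proof.* Put $h=\gamma/m$. We move inward from radius $r+2\gamma$, maintaining an inequality $uu^*\le p(u)\Gamma$ for all $u\in H$.

*Initialization.* Let $R_0$ be the restriction from $H_{r+2\gamma}$ to $H_{r+\gamma}$. The inequality holds on $H_{r+\gamma}$ with

$$p(u)=e^{-\eta m}\|u\|_{r+2\gamma}^2,\qquad\Gamma_0=e^{\eta m}R_0R_0^*.$$

The map $R_0$ is a product of $m$ restrictions across shells of thickness $h$. Its singular values are at most one, and $\alpha\ge1/m$. Hence (2.4) and (3.5) give

$$\phi(\Gamma_0)\le Ce^{\eta\alpha m}h^{1-d}. \tag{3.7}$$

*Crossing one shell.* Put $r_j=r+\gamma-jh$ for $0\le j\le m$. Suppose that $\Gamma_j$ has been constructed on $H_{r_j}$, and let $R,g_x,b,\beta$ refer to the passage from $r_j$ to $r_{j+1}$.

Draw a new independent Poisson process of intensity $\alpha b$ on $B_{r_{j+1}}$. It consists of $N$ independent points of density $b/\beta$, where $N$ has mean $\alpha\beta\ge\alpha m\ge1$. Starting from $\Gamma=\Gamma_j$, repeat the following.

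- If no unused point remains, or if $\operatorname{tr}(R\Gamma^\alpha R^*)\le\frac12\phi(\Gamma)$, put $\Gamma_{j+1}=R\Gamma R^*$ and stop.
- Otherwise take the next point $x$, put $v=g_x/\sqrt{b(x)}$, and replace $\Gamma$ by $\Gamma_v$.

By (3.3) and (3.4), the inequality $uu^*\le p(u)\Gamma$ is preserved if $|u(x)|^2$ is added to $p(u)$ for every point used.

Whenever a point is used, (3.5) gives, conditionally on the past,

$$\mathbb E\,v^*\Gamma^\alpha v=\frac1\beta\operatorname{tr}(R\Gamma^\alpha R^*)\ge\frac{\phi(\Gamma)}{2\beta}.$$

By (3.2), it follows that $\mathbb E\,\phi(\Gamma_v)\le(1-\frac1{4\beta})\phi(\Gamma)+1$.

By (3.1), the final restriction never increases $\phi$. If the procedure stops because of the trace condition, the restriction multiplies $\phi$ by at most $1-\alpha/2$. Induction on the number $n$ of available points now yields

$$\mathbb E\big[\phi(\Gamma_{j+1})\mid\Gamma_j,\,N=n\big]\le\theta_n\,\phi(\Gamma_j)+n,\qquad\theta_n=\max\Big\{1-\frac\alpha2,\ \Big(1-\frac1{4\beta}\Big)^n\Big\}.$$

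Always $\theta_n\le1$, and $\theta_n\le1-\alpha/10$ when $n\ge\alpha\beta/2$. By (2.5),

$$\mathbb E\,\phi(\Gamma_{j+1})\le(1-\eta\alpha)\,\mathbb E\,\phi(\Gamma_j)+C\alpha h^{1-d}. \tag{3.8}$$

*Conclusion.* Take $\Gamma=\Gamma_m$. Since $\alpha m\ge1$ and $m\le1/h$, inequalities (3.7) and (3.8) give

$$\mathbb E\,\phi(\Gamma)\le C(1+\alpha m)h^{1-d}\le C\alpha h^{-d}\le C\lambda.$$

It remains to add the intensities of the $m$ processes. A location $x$ is sampled at step $j$ only if $r_j-|x|>h$, and these distances are spaced by $h$. The total intensity at $x$ is therefore at most

$$\alpha A\sum_{i\ge1}(ih)^{-d}\le\lambda.$$

Adjoin an independent process to make the intensity equal to $\lambda$ on all of $B_4$. This only increases the right side of (3.6). ∎

The last lemma will remove a polynomial loss.

**Lemma 6.** *For each positive integer $q$ there is a constant $C_q$ with the following property. Let $L\ge4$ and $J\ge1$, and let $S$ consist of at least $C_qJL$ independent uniform points of $B_4$. With probability at least $1-\frac13e^{-J}$,*

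$$\|u\|_2^2\le2|B_4|\max_S|u|^2+L^{-q/2}\|u\|_3^2\qquad\text{for all }u\in H. \tag{3.9}$$

*Proof.* Fix $r\in\{2,2+1/q,\dots,3-1/q\}$. On $H_{r+1/q}$, consider the random operator $|B_4|\,1_{B_r}(x)\,g_xg_x^*$, where $x$ is uniform in $B_4$. Its mean represents the form $\|u\|_r^2$, and its Frobenius norm is at most $|B_4|Aq^d$.

By Chebyshev's inequality, an average of $n$ independent copies is within $L^{-1/2}$ of the mean, except with probability at most $|B_4|^2A^2q^{2d}L/n$. Take $n$ to be a sufficiently large multiple of $L$, depending on $q$. With probability at least $1/2$, a group of $n$ points of $S$ then ensures that

$$\|u\|_r^2\le|B_4|\max_S|u|^2+L^{-1/2}\|u\|_{r+1/q}^2$$

for all $q$ radii and all $u$. Iterating gives (3.9). Among $\lceil4J\rceil$ independent groups, all fail with probability at most $2^{-4J}\le\frac13e^{-J}$. ∎

*Proof of Theorem 1.* We first treat finite-dimensional $H$ and points in $B_4$, with (2.2) replaced by

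$$\sup_{B_1}|u|\le\Lambda\big(\max_S|u|+e^{-L}\|u\|_4\big),\qquad\Lambda^2=A(2|B_4|+1). \tag{3.10}$$

In Steps 1 and 2 we assume $1\le J\le d\log L$ and $L\ge L_0$. The constant $C_1\ge1$ is chosen in Step 1. We then put $C_2=\max(dC_1,16d/\eta)$ and $q=\lceil2C_2\rceil$, and finally take $L_0$ large.

*Step 1: construction of the skeleton.* Let $m_1$ be the least power of two not below $2L/\eta$, and let $m_0$ be the least power of two not below $C_2\log L$. There is one stage for each $m=m_1,m_1/2,\dots,m_0$, with

$$\alpha_m=\frac{C_1J}m,\qquad\gamma_m=\frac1{20}\Big(\frac m{m_1}\Big)^{1/4}.$$

Our choices ensure that $1/m\le\alpha_m\le1$. Stage $m$ starts at a radius $r+2\gamma_m$ and ends at $r-\gamma_m$, where the next stage starts. The first stage starts at radius $4$. Since $\sum_m3\gamma_m<1$, all the radii exceed $3$.

Apply Lemma 5 independently at each stage, obtaining a process $\Pi_m$ and an operator $\Gamma^{(m)}$. The intensities satisfy

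$$\lambda_m\le CC_1J\,m_1^{d-1}(m/m_1)^{3d/4-1}.$$

Since $3d/4-1\ge1/2$, the union $\Pi$ of these processes has intensity $\sum_m\lambda_m\le CC_1JL^{d-1}$.

Let $E_m$ be the span of the eigenvectors of $\Gamma^{(m)}$ with eigenvalues above $e^{\eta m/4}$, and let $\rho_m=\dim E_m$. Each such eigenvalue contributes at least $e^{\eta C_1J/4}$ to $\phi(\Gamma^{(m)})$. If $C_1$ is large enough, it follows that

$$\mathbb E\sum_m\rho_m\le CC_1J\,e^{-\eta C_1J/4}L^{d-1}\le\tfrac13e^{-2J}L^{d-1}.$$

By Markov's inequality, (2.5), and Lemma 6, each of the following events fails with probability at most $\frac13e^{-J}$:

- $\sum_m\rho_m\le e^{-J}L^{d-1}$;
- the number of points of $\Pi$ is at most twice its mean;
- a further independent sample of $\lceil C_qJL\rceil$ points satisfies (3.9).

Assume that all three hold. By the realization of Poisson processes described in section 2, both $\Pi$ and the further sample can be taken from among $CJL^{d-1}$ independent uniform points. Also $1+|\Pi|\le L^d$, because $J\le d\log L$ and $L\ge L_0$.

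For each stage, add the at most $\rho_m$ points that Lemma 2 supplies for $E_m$ on $B_{r-\gamma_m}$. Call the resulting set $S$.

*Step 2: verification of (3.10).* By homogeneity, it suffices to consider $u$ with $\max_S|u|\le1$ and $\|u\|_4\le e^L$. We show that at each stage

$$\|u\|_{r+2\gamma_m}^2\le e^{\eta m}\quad\text{implies}\quad\|u\|_{r-\gamma_m}^2\le e^{\eta m/2}. \tag{3.11}$$

The hypothesis holds at the first stage, since $\eta m_1\ge2L$.

Under this hypothesis, (3.6) gives $uu^*\le L^d\,\Gamma^{(m)}$. Write $u=u_0+u_1$ in $H_r$, with $u_1\in E_m$ and $u_0\perp E_m$. Testing the operator inequality on $u_0$ gives $\|u_0\|_r^2\le L^de^{\eta m/4}$. By (2.1), on $Y=B_{r-\gamma_m}$,

$$\sup_Y|u_0|^2\le A\gamma_m^{-d}L^de^{\eta m/4}.$$

At the added points, $|u_1|\le1+\sup_Y|u_0|$. Lemma 2 therefore gives

$$\sup_Y|u|\le(1+2\rho_m)\sup_Y|u_0|+2\rho_m.$$

We have $\rho_m\le L^{d-1}$ and $\gamma_m^{-1}\le CL^{1/4}$. Hence, for $L\ge L_0$,

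$$\|u\|_{r-\gamma_m}^2\le L^{4d}e^{\eta m/4}\le e^{\eta m/2},$$

where the last inequality uses $m\ge C_2\log L$. This proves (3.11).

After the last stage, $\|u\|_3^2\le e^{\eta m_0/2}\le L^{C_2}$. Now (3.9) gives $\|u\|_2^2\le2|B_4|+1$, and (2.1) gives $\sup_{B_1}|u|\le\Lambda$.

*Step 3: large $J$.* Put $J_0=d\log L$. For $J=J_0$, fewer than one point is added, so the sample itself satisfies (3.10) with probability at least $1-e^{-J_0}$. For $J>J_0$, use $\lceil J/J_0\rceil$ independent samples of that size. Their total size is at most $CJL^{d-1}$, and all of them fail with probability at most $e^{-J}$.

*Step 4: the general case.* Suppose that $H$ satisfies (2.1) on $B_5$ and has any dimension. Its completion in $L^2(B_5)$ also satisfies (2.1), because convergence in norm implies locally uniform convergence. Restriction to $B_{9/2}$ is a Hilbert–Schmidt operator, as in (3.5). Combining its compactness with (2.1), we find a finite-dimensional subspace $H'$ of the completion such that

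$$\sup_{B_4}|u|\le e^{-L}\|u\|_5\qquad\text{for all }u\perp H'.$$

If $S\subset B_4$ satisfies (3.10) for $H'$, orthogonal decomposition gives

$$\sup_{B_1}|u|\le\Lambda\max_S|u|+(2\Lambda+1)e^{-L}\|u\|_5\qquad\text{for all }u\in H.$$

Now cover $X$ by finitely many balls whose fivefold enlargements lie in $U$. Apply the result in each ball after rescaling, with $L$ and $J$ replaced by $L+C'$ and $J+C''$. Choose $C'\ge L_0$ so that the error term is at most $\varepsilon\|u\|$.

Except with probability $e^{-ck}$, a given fourfold enlargement contains at least $ck$ of the $k$ sample points. Conditionally on their number, these are independent and uniform. A large enough $C''$ absorbs the number of balls and the factor $(1+C')^{d-1}$, both in the failure probability and in the number of added points. ∎

*Observation 1.* The exponent $\alpha$ accounts for the saving of one power of $L$. Accuracy $e^{-L}$ requires about $L$ shells, each carrying about $L^{d-1}$ degrees of freedom. Sampling every shell fully would take $L^d$ points. Lemma 5 samples only the fraction $\alpha\approx J/L$ of each shell. Removing a direction with probability $\alpha$ reduces $\operatorname{tr}\Gamma^\alpha$ about as much as halving that direction with certainty, so sparse sampling keeps pace with the decay across shells.

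*Remark 2.* The map $\Gamma\mapsto\Gamma_v$ is the usual covariance update for a noisy Gaussian observation. Fractional moments are a familiar tool in localization theory [1]. The estimate (3.7) is a variant of the determinant arguments in [13, 10]. The new ingredient is the combination of (3.1) and (3.2) in (3.8).

## 4. Numerical apparatus

The weights in Lemma 1 depend on $H$. In this section we show that usable weights can be computed from entries of the kernel alone.

Let $V$ be a second bounded open set, and let $Y\subset V$ be compact. Let $G$ be a Borel function on $U\times V$, normalized so that $|G|\le1$. The main example is a Green's function on two separated regions. For finite sets $S$ and $S'$, we write $G(S,S')$ for the matrix of values of $G$.

**Theorem 2.** *Let $S$ be an $(\varepsilon,\Lambda)$-skeleton on $X$ for the span of the functions $G(\cdot,y)$, $y\in V$. Let $S'$ be one on $Y$ for the span of the functions $G(x,\cdot)$, $x\in U$. Suppose that each has at most $k$ points, and put $B=G(S,S')$.*

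*There are row vectors $t(x)$ and column vectors $t'(y)$, of $\ell^1$ norm at most $\Lambda$, such that for all $x\in X$ and $y\in Y$,*

$$|G(x,y)-t(x)\,B\,t'(y)|\le(1+\Lambda)\varepsilon. \tag{4.1}$$

*Furthermore, with $W=B^*(BB^*+k\varepsilon^2I)^{-1}$,*

$$|G(x,y)-G(x,S')\,W\,G(S,y)|\le\big(1+(1+\Lambda)^2\sqrt k\big)\varepsilon. \tag{4.2}$$

*Proof.* Lemma 1 gives

$$|G(x,y)-t(x)G(S,y)|\le\varepsilon\ \text{ on }X\times V,\qquad|G(x,y)-G(x,S')t'(y)|\le\varepsilon\ \text{ on }U\times Y.$$

Applying the second inequality at the points of $S$ proves (4.1).

The row vector $\tau=G(x,S')W$ minimizes

$$\|G(x,S')-\tau B\|_{\ell^2}^2+k\varepsilon^2\|\tau\|_{\ell^2}^2.$$

The value of this expression at $t(x)$ is at most $k\varepsilon^2(1+\Lambda)^2$. Consequently,

$$\|G(x,S')-\tau B\|_{\ell^\infty}\le\sqrt k\,(1+\Lambda)\varepsilon,\qquad\|\tau\|_{\ell^1}\le\sqrt k\,(1+\Lambda).$$

Now (4.2) follows from the identity

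$$G(x,y)-\tau G(S,y)=\big[G(x,y)-G(x,S')t'(y)\big]+\big[G(x,S')-\tau B\big]t'(y)+\tau\big[Bt'(y)-G(S,y)\big].\qquad∎$$

Suppose that both spans satisfy (2.1). A matrix with $n$ targets in $X$ and $n'$ sources in $Y$ can then be compressed in three steps.

1. Draw $k=\lceil CL^{d-1}\log(L/\delta)\rceil$ uniform points from each of $U$ and $V$.
2. Evaluate $B$ and form $W$.
3. Evaluate $G(x,S')$ at the targets and $G(S,y)$ at the sources.

By Corollary 1, the bound (4.2) holds for every entry with probability at least $1-2\delta$. The procedure uses $k(n+n'+k)$ kernel values and $O(k^3)$ further operations, in exact arithmetic. It needs no search for pivots and no assumption about the placement of the targets and sources within $X$ and $Y$.

## 5. Application: A global skeleton for a collection of problems

Subsection 5.1 bounds the size of a global skeleton and applies the bound to inverses of difference operators. Subsection 5.2 proves the lower bounds.

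### 5.1. The size of a global skeleton

**Theorem 3.** *Let $H_1,\dots,H_M$ satisfy (2.1) with the same constant $A$, and let $0<\varepsilon\le1/3$. There is a set of at most $CL^{d-1}\log(2M)$ points of $U$ that is an $(\varepsilon,\Lambda)$-skeleton on $X$ for every $H_i$. Here $\Lambda=\Lambda(d,A)$ and $C=C(d,A,X,U)$.*

*Proof.* Apply Theorem 1 to all the spaces with one sample and with $J=1+\log M$. With probability at least $1-1/e$, its conclusion holds for all of them. The total number of added points is then at most $Me^{-J}L^{d-1}\le L^{d-1}$. ∎

The proof follows the suggestion in [4] to reuse one skeleton and extend it where needed. The difference is that the initial skeleton is random and oversampled by a factor of order $\log 2M$.

For a statement about finite matrices, take $M$ difference operators on $\mathbb Z^d$ as in example 3 of section 2. Each has its own conductances in $[1,\kappa]$ and its own finite node set $O$. Let $G_1,\dots,G_M$ be their inverses, extended by zero.

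**Corollary 2.** *Let $0<\varepsilon\le1/3$. For every dyadic cube $Q$ of side at least $8$ there is a set $S_Q$ of at most $CL^{d-1}\log(2M)$ nodes, independent of $i$, with the following property. There are matrices $T_{i,Q}$, with absolute row sums at most $\Lambda$, such that*

$$\max\big|G_i(Q,Q')-T_{i,Q}\,G_i(S_Q,S_{Q'})\,T_{i,Q'}^{\mathsf T}\big|\le(1+\Lambda)\,\varepsilon\,\max|G_i|$$

*for all $i$ and all dyadic cubes $Q,Q'$ of equal size with disjoint closures. The maxima are taken over entries, and $C$ and $\Lambda$ depend only on $d$ and $\kappa$.*

*Proof.* Let $U_Q$ be the open cube concentric with $Q$ and $3/2$ times as wide. Let $H_i$ be spanned by the columns of $G_i$ whose source cells do not meet $U_Q$. Apply Theorem 3 after rescaling, and replace each point by the node of its cell. No cell meets both $U_Q$ and $U_{Q'}$, and $G_i$ is symmetric, so (4.1) applies. ∎

### 5.2. Lower bounds

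Take $X=[0,1]^d$ and $U=(-1,2)^d$. For an open set $O\subset(0,4)^d$, not necessarily connected, let $G_O$ be the Green's function of the Dirichlet Laplacian, extended by zero. Let $H(O)$ be the span of the functions $G_O(\cdot,y)$ on $U$, over sources with $y_d\ge3$. By example 1 of section 2, these spaces satisfy (2.1) with a constant depending only on $d$.

**Theorem 4.** *There are $c,\varepsilon_0>0$, depending only on $d$, such that the following hold for $0<\varepsilon\le\varepsilon_0$ and every $\Lambda$.*

(a) *If $1\le M\le1/\varepsilon$, there are $M$ spaces $H(O)$ for which every common $(\varepsilon,\Lambda)$-skeleton has at least $cL^{d-1}\log(2M)$ points.*

(b) *Let $\varepsilon\le\delta\le1/2$. Suppose that a random set of at most $k$ points, with a distribution independent of $O$, is an $(\varepsilon,\Lambda)$-skeleton for each $H(O)$ with probability at least $1-\delta$. Then $k\ge cL^{d-1}\log(L/\delta)$.*

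(c) *If $1\le M\le\varepsilon^{-c}$, there are $M$ spaces $H(O)$ with the following two properties. Any linear space that approximates each of their elements $u$ to within $\varepsilon\|u\|$, uniformly on $X$, has dimension at least $cML^{d-1}$. Any common $(\varepsilon,\Lambda)$-skeleton contained in $X$ has at least $cML^{d-1}$ points.*

*Proof.* We begin with two estimates. Comparison with a fixed ball shows that $0\le G_O(\cdot,y)\le C$ on $U$ when $y_d\ge3$. Next, let $D$ denote the distance to $\partial O$. For any path $P$ in $O$ from $x$ to $y$,

$$G_O(x,y)\ge c\exp\Big(-C\int_P\frac{d\ell}D\Big). \tag{5.1}$$

Indeed, $G_O(\cdot,y)\ge c$ on $B(y,D(y)/2)$, by comparison with the Green's function of $B(y,D(y))$. Outside the smaller ball, $D(z)\le3|z-y|$. Harnack's inequality therefore gives $|\nabla\log G_O(z,y)|\le C/D(z)$ along that part of the path, and (5.1) follows by integration.

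Put $s=\lfloor c_1L\rfloor$, where $c_1$ is a small constant. Divide $(0,1)^{d-1}$ into $s^{d-1}$ open cubes $Q$ of side $1/s$. We call the sets $Q\times(0,4)$ *columns*.

*A family of channels.* Fix an integer $1\le J\le s$. Divide a column into $4J$ half-open layers of height $1/J$. A *pattern* consists of the following choices:

- positive integers $n_1,\dots,n_{4J}$ with sum at most $5J$;
- for each $\ell$, one of the $n_\ell$ equal horizontal slabs into which layer $\ell$ can be cut;
- for each $\ell<4J$, one of the $n_\ell+n_{\ell+1}$ equal vertical slices into which the union of layers $\ell$ and $\ell+1$ is cut by planes perpendicular to the $x_1$ axis.

The *channel* of the pattern is the union of the chosen open slabs and slices. It is connected, since slice $\ell$ meets slabs $\ell$ and $\ell+1$. Using $n\le2^n$, we see that there are at most $2^{5J}2^{5J}2^{10J}=2^{20J}$ patterns.

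Any set of at most $J$ points in the column is avoided by some channel. To see this, let $n_\ell$ exceed by one the number of points in layer $\ell$, and choose empty slabs and slices.

Let $x$ and $y$ be the centers of the first and last slabs, so that $x\in X$ and $y_d\ge3$. Join them by the polygonal path through the centers of the successive intersections of slabs and slices. The segments in slab $\ell$ and slice $\ell$ have length at most $C/J$. Since the boxes are convex and $J\le s$, on these segments

$$D\ge\frac1{2s(n_{\ell-1}+n_\ell+n_{\ell+1})},\qquad\text{where }n_0=n_{4J+1}=0.$$

The integral in (5.1) is thus at most $Cs$.

Let $O$ consist of one channel from each column, and put $u=G_O(\cdot,y)$ for the endpoint $y$ of one channel. For small $c_1$ and $\varepsilon_0$,

$$u(x)\ge ce^{-Cs}>\varepsilon\|u\|,$$

while $u$ vanishes outside that channel. Hence *every skeleton for $H(O)$ meets every channel of $O$*. In particular, it has at least $s^{d-1}$ points.

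*Proof of* (a). Put $J=\min(s,\lfloor\frac1{20}\log_2M\rfloor)$. If $J\ge1$, form one domain for each pattern, using that pattern in all columns. There are at most $M$ such domains. A common skeleton must have more than $J$ points in every column, and hence at least $(J+1)s^{d-1}$ points in all. This count also holds for $J=0$, by the preceding paragraph. Since $\log M\le L$, we have $J+1\ge c\log(2M)$.

*Proof of* (b). Since $k\ge s^{d-1}$, the integer $J=\lceil2k/s^{d-1}\rceil$ is at most $3k/s^{d-1}$. It therefore suffices to prove that $J\ge c\log(L/\delta)$. If $J>s$, this follows from $\delta\ge\varepsilon$.

Otherwise, choose the patterns of the columns independently and uniformly. Any set of at most $k$ points has at most $J$ points in at least half of the columns. In each such column it misses the channel with probability at least $2^{-20J}$. Averaging over the random set gives

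$$e^{-2\delta}\le1-\delta\le\exp\big(-2^{-20J}s^{d-1}/2\big).$$

Thus $2^{20J}\ge s^{d-1}/(4\delta)$, which gives the required bound.

*Proof of* (c). In each cube $Q$, choose disjoint open subcubes $Q_1,\dots,Q_M$ of side $w=1/(sM)$. Put

$$O_i=\bigcup_Q\Big[\big(Q\times(1,4)\big)\cup\big(Q_i\times(1-w,4)\big)\Big].$$

Let $y_Q$ be the point at height $3$ above the center of $Q$. Let $x_{Q,i}$ be the point at height $1-w/2$ above the center of $Q_i$. The $n=Ms^{d-1}$ functions $G_{O_i}(\cdot,y_Q)$ are nonzero on pairwise disjoint subsets of $X$.

Join $x_{Q,i}$ to $y_Q$ by three segments. The first rises to height $1+w/2$, the second goes to the axis of the column at height $1+1/(2s)$, and the third follows the axis. They contribute at most $C$, $C\log(2M)$, and $Cs$ to the integral in (5.1). For the second segment, this uses the concavity of the distance to the boundary of $Q\times(1,4)$.

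The values of the $n$ functions at the $n$ points $x_{Q,i}$ therefore form a diagonal matrix, with diagonal entries at least $ce^{-Cs}(2M)^{-C}$. If $c_1$, the exponent in $M\le\varepsilon^{-c}$, and $\varepsilon_0$ are small enough, these entries exceed $Cn\varepsilon$. Every entrywise perturbation of size $C\varepsilon$ is then nonsingular, so an approximating space has dimension at least $n$. A skeleton contained in $X$ must meet each of the $n$ disjoint subsets. ∎

*Remark 3.* Part (c) separates skeletons from bases. The functions that interpolate from a common skeleton may change with the operator, and this freedom reduces the cost of sharing from $M$ to $\log M$. Part (c) also shows that Theorem 3 fails if the skeleton is confined to $X$.

## 6. Conclusions

Under the mean value inequality (2.1), a skeleton with a bounded Lebesgue constant can be drawn at random before the operator is known. Its size exceeds the optimal worst-case rank $L^{d-1}$ by a factor of order $\log(L/\delta)$. For a known collection of $M$ problems, the factor is of order $\log 2M$. Both factors are necessary in the ranges stated in Theorem 4. For elliptic problems, this accounts for the possibility of sharing skeletons that was reported in [4].

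Several questions remain. Our lower bounds use thin channels with Dirichlet walls, and we have not determined whether the logarithmic factors are needed when only the coefficients vary on a fixed smooth domain. We have not treated skeletons confined to a prescribed surface, as in boundary integral equations, or estimates uniform in the wave number. Finally, the constants in the proofs are large, and we have not measured the oversampling needed in practice.
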